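# Relaxed Quasiconvex Functions, the Maximum Principle and 2-Smooth Renormings

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask in which Banach spaces a relaxed quasiconvex function can take, inside a bounded open set, a value above its supremum on the boundary. For lower semicontinuous functions and a class of subdifferentials that includes the Clarke–Rockafellar one, this is possible if and only if the space has an equivalent norm with modulus of smoothness of power type 2. The largest possible excess at the center of a ball is determined up to an absolute factor. We also show that a space carrying a bounded relaxed quasimonotone operator that points uniformly inward on a spherical shell has type 2. The converse holds for Banach lattices and UMD spaces.

**Keywords** Relaxed quasiconvex functions · Relaxed $\mu$ quasimonotone operators · Maximum principle · Smooth renormings · Rademacher type

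## 1 Introduction

Let $X\neq\{0\}$ be a real Banach space with dual $X^*$, and let $\mu>0$. Following Bai and Hadjisavvas [1], an operator $T:K\to 2^{X^*}\setminus\{\emptyset\}$ on a set $K\subseteq X$ is *relaxed $\mu$ quasimonotone* if
$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge-\mu\|y-x\|^2 \tag{1}$$
whenever $x,y\in K$, $x^*\in T(x)$ and $y^*\in T(y)$. A lower semicontinuous (l.s.c.) function $f:X\to\mathbb R\cup\{+\infty\}$ is *relaxed $\mu$ quasiconvex* if, for all $x,y\in X$,
$$\exists x^*\in\partial f(x):\langle x^*,y-x\rangle>0\ \Longrightarrow\ f(y)\ge f(z)-\mu\|y-z\|\,\|y-x\|,\quad\forall z\in[x,y]. \tag{2}$$
We omit $\mu$ when its value is unimportant. In [1], variational inequalities are solved for operators satisfying (1), and (2) is shown to correspond to (1) for $T=\partial f$.

Every quasiconvex function satisfies the *maximum principle*
$$\sup_U f\le\sup_{\operatorname{bd}U}f\qquad\text{for every nonempty bounded open set }U\subset X, \tag{3}$$
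where $\operatorname{bd}U$ is the boundary of $U$. In a Hilbert space the relaxation destroys (3), as $-\|x\|^2$ shows. Does it do so in every space?

The closest earlier result is due to Fabian, Whitfield and Zizler [2] (see also [3, Chap. V]): a space that has a bump function with Lipschitz derivative has an equivalent norm with modulus of smoothness of power type 2. Pisier [4] characterized the same spaces by a martingale inequality. These theorems do not answer the question. A relaxed quasiconvex function may be discontinuous, and (2) bounds its value at a midpoint through the larger of the endpoint values, so one cannot take expectations along martingales. A related quadratic relaxation of quasiconvexity in $\mathbb R^n$ is studied in [5]. On the opposite side, strong quasiconvexity of a norm is related to its modulus of convexity in [6].

In Sect. 2 we show that all relaxed quasiconvex functions satisfy (3) exactly when $X$ has no such renorming. Thus in $L^p[0,1]$ with $1\le p<2$, and in every nonreflexive space, (3) holds with no error term, however large $\mu$ is. We also give a quantitative version and, under a further assumption on $X$, a local version. In Sect. 3 we consider bounded operators, which need not be subdifferentials, and show that (1) is compatible with pointing uniformly inward on a shell only in spaces of type 2.

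Some notation and conventions are needed. As in [1], $\partial$ is a subdifferential in the sense of [7], and $X$ has a $\partial$-smooth renorming. We also assume that $\partial f$ is contained in the dag subdifferential [8], that is, every $x^*\in\partial f(x)$ satisfies
$$\langle x^*,z-x\rangle\le\limsup_{t\searrow0,\ w\to x}\frac{f(w+t(z-w))-f(w)}{t},\qquad\forall z\in X. \tag{4}$$
The Clarke–Rockafellar subdifferential meets these requirements in every Banach space. Given an open convex set $V$, we say that $f$ is relaxed $\mu$ quasiconvex *on $V$* if (2) holds for $x,y\in V$. Open and closed balls are denoted by $B(x,R)$ and $\overline B(x,R)$.

Let $\kappa(X)\in[1,+\infty]$ be the infimum of all $L$ for which there is a norm $|\cdot|$ on $X$ with
$$\|x\|\le|x|,\qquad |x+y|^2+|x-y|^2\le2|x|^2+2L\|y\|^2,\qquad\forall x,y\in X. \tag{5}$$
Taking $x=0$ shows that such a norm is equivalent to $\|\cdot\|$. We call $X$ *2-smoothable* if $\kappa(X)<+\infty$. This amounts to having an equivalent norm with modulus of smoothness of power type 2 [4, 9].

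We will use the following mean value inequality [7].

**Lemma 1.1** *Let $f$ be l.s.c., $a\in\operatorname{dom}f$, $b\ne a$, and let $r\le f(b)$ be real. There are $c\in[a,b]\setminus\{b\}$, $x_n\to c$ and $x_n^*\in\partial f(x_n)$ with*
$$\liminf_n\langle x_n^*,c-x_n\rangle\ge0,\qquad\liminf_n\langle x_n^*,b-a\rangle\ge r-f(a).$$

## 2 Maximum Principle

We begin with a necessary condition and a sufficient condition for (2), both free of subdifferentials.

**Lemma 2.1** *If $f$ is relaxed $\mu$ quasiconvex on $V$, then*
$$f(z)\le\max\{f(a),f(b)\}+\mu\|b-z\|\,\|b-a\|,\qquad\forall a,b\in V,\ \forall z\in[a,b]. \tag{6}$$

*Proof* We may assume that $f(z)>f(a)$. Apply Lemma 1.1 to $a$ and $z$, with $f(a)<r\le f(z)$. Since $b-c$ is a positive multiple of $z-a$, for large $n$ we have $x_n\in V$ and $\langle x_n^*,b-x_n\rangle>0$. Write $z=c+\theta(b-c)$ with $\theta\in(0,1]$, and set $z_n=x_n+\theta(b-x_n)$. By (2),
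$$f(z_n)\le f(b)+\mu\|b-z_n\|\,\|b-x_n\|.$$
Now (6) follows because $z_n\to z$, $f$ is l.s.c. and $\|b-c\|\le\|b-a\|$. □

**Lemma 2.2** *Let $f:X\to\mathbb R$ be continuous, and assume that $f(x+y)+f(x-y)-2f(x)\ge-\mu\|y\|^2$ for all $x,y$. Then $f$ is relaxed $\mu$ quasiconvex.*

*Proof* For all $w,v$, the function $t\mapsto f(w+tv)+\frac\mu2\|v\|^2t^2$ is convex. Hence, for $0<t\le1$, the quotient in (4) is at most $f(z)-f(w)+\frac\mu2\|z-w\|^2$. Thus every $x^*\in\partial f(x)$ satisfies
$$\langle x^*,z-x\rangle\le f(z)-f(x)+\tfrac\mu2\|z-x\|^2,\qquad\forall z\in X.$$
If $\langle x^*,y-x\rangle>0$, the convex function $g(t)=f(x+t(y-x))+\frac\mu2\|y-x\|^2t^2$ therefore satisfies $g(t)>g(0)$ for $t>0$. So $g$ is nondecreasing on $[0,1]$. For $z=x+t(y-x)\in[x,y]$, we obtain
$$f(z)-f(y)\le\tfrac\mu2(1-t^2)\|y-x\|^2\le\mu\|y-z\|\,\|y-x\|.\qquad\square$$

The next lemma translates (6) into a property of superlevel sets.

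**Lemma 2.3** *Let $f$ satisfy (6), let $U$ be open, and let $m\in\mathbb R$ be such that $f\le m$ on $\operatorname{bd}U$. For $t>0$ set $W_t=\{x\in U:f(x)>m+t\}$. If $x\in W_t$, $x\pm d\in V$ and $2\mu\|d\|^2<t$, then $x+d$ or $x-d$ belongs to $W_{t-2\mu\|d\|^2}$.*

*Proof* Let $a$ be the first point of $\operatorname{bd}U$ on the segment from $x$ to $x-d$. If there is none, let $a=x-d$, which then lies in $U$. Define $b$ in the same way, using $x+d$. By (6),
$$\max\{f(a),f(b)\}\ge f(x)-2\mu\|d\|^2>m+t-2\mu\|d\|^2>m.$$
The point that gives the maximum is not in $\operatorname{bd}U$. It is therefore one of $x\pm d$, and it lies in the required set. □

This property may be read as a game in which one player chooses a vector and the other chooses its sign, as in the Euclidean games of Spencer [10] and of Kohn and Serfaty [11]. The main step is to show that it forces a smooth renorming. Building a norm by averaging over nested sets is a device familiar from Lancien [12]. Here we average support functions, so that the unknown sign can be compensated on the dual side.

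**Proposition 2.1** *Let $h,\nu,R>0$. Let $(U_t)_{0<t<h}$ be subsets of $\overline B(0,R)$ that contain $0$ and decrease as $t$ increases. Assume that*
$$x\in U_t,\quad\nu\|d\|^2<t\ \Longrightarrow\ \{x+d,\,x-d\}\cap U_{t-\nu\|d\|^2}\ne\emptyset. \tag{7}$$
*Then $\kappa(X)\le328\,\nu R^2/h$.*

*Proof* Dividing vectors by $R$ and parameters by $\nu R^2$, we may assume that $R=\nu=1$. Then $h\le1$, since otherwise (7) fails for $x=0$ and $1<\|d\|^2<t<h$. Replacing $U_t$ by $U_t\cup(-U_t)$, we may also assume that the sets are symmetric. Define
$$\sigma_t(x^*)=\sup_{x\in U_t}\langle x^*,x\rangle,\qquad N(x^*)=\|x^*\|+\frac1h\int_0^h\sigma_t(x^*)\,dt.$$
Each $\sigma_t$ is a seminorm bounded by $\|\cdot\|$, and $\sigma_t(x^*)$ is nonincreasing in $t$. Thus $N$ is a norm on $X^*$ with $\|\cdot\|\le N\le2\|\cdot\|$. We claim that
$$D:=N(x^*+y^*)^2+N(x^*-y^*)^2-2N(x^*)^2\ge\frac h{41}\|y^*\|^2,\qquad\forall x^*,y^*\in X^*. \tag{8}$$

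Suppose first that $\|x^*\|=1$ and $\|y^*\|\le1/2$. Write $y^*=\lambda x^*+w^*$, where $\rho:=\|w^*\|$ is the distance from $y^*$ to $\mathbb Rx^*$. Then $\rho\le1/2$ and $|\lambda|\le1$. By the Hahn–Banach theorem, $\rho$ is also the norm of the restriction of $y^*$ to $\ker x^*$. We first prove that
$$\Delta:=N(x^*+y^*)+N(x^*-y^*)-2N(x^*)\ge h\rho^2/9. \tag{9}$$
This is clear if $\rho=0$. Otherwise put $\alpha=h\rho/4$, so that $\alpha^2\le h/64$. Let $t\in(\alpha^2,h)$, $x\in U_t$, and $d\in\ker x^*$ with $\|d\|=\alpha$. By (7), there is $\theta\in\{-1,1\}$ such that $x+\theta d\in U_{t-\alpha^2}$. Since also $x\in U_{t-\alpha^2}$, for either value of $\theta$ we have
$$\begin{aligned}\sigma_{t-\alpha^2}(x^*+y^*)+\sigma_{t-\alpha^2}(x^*-y^*)&\ge\langle x^*+\theta y^*,x+\theta d\rangle+\langle x^*-\theta y^*,x\rangle\\&=2\langle x^*,x\rangle+\langle y^*,d\rangle.\end{aligned}$$
The supremum of the last expression over $x$ and $d$ is $2\sigma_t(x^*)+\alpha\rho$. Integrate over $t\in(\alpha^2,h)$, and use $\sigma_t\ge0$ and $\sigma_t(x^*)\le1$. This gives
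$$\int_0^h\big[\sigma_t(x^*+y^*)+\sigma_t(x^*-y^*)-2\sigma_t(x^*)\big]dt\ge(h-\alpha^2)\alpha\rho-2\alpha^2.$$
Since $\|x^*+y^*\|+\|x^*-y^*\|\ge2\|x^*\|$, it follows that $\Delta\ge(\frac{63}{256}-\frac18)h\rho^2$. This proves (9).

Next, set $e=|N(x^*+y^*)-N(x^*-y^*)|$. The numbers $N(x^*\pm y^*)$ differ from $(1\pm\lambda)N(x^*)$ by at most $2\rho$. Hence $e\ge2|\lambda|-4\rho$, and
$$\|y^*\|\le|\lambda|+\rho\le e/2+3\rho.$$
On the other hand, (9) and $N(x^*)\ge1$ give
$$D=2N(x^*)\Delta+\frac{\Delta^2}2+\frac{e^2}2\ge\frac{2h\rho^2}9+\frac{e^2}2.$$
By the Cauchy–Schwarz inequality, $\|y^*\|^2\le(\frac12+\frac{81}{2h})D\le41D/h$. By homogeneity, (8) holds whenever $\|y^*\|\le\|x^*\|/2$.

For arbitrary $x^*,y^*$, consider
$$g(t)=N(x^*+ty^*)^2-\frac h{82}\|y^*\|^2t^2.$$
If $x^*+ty^*$ never vanishes, the case just proved shows that the continuous function $g$ is locally midpoint convex, hence convex. If $x^*+t_0y^*=0$, the first term equals $N(y^*)^2(t-t_0)^2$, and $g$ is again convex. The inequality $g(1)+g(-1)\ge2g(0)$ is (8).

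Finally, let $|x|=2\sup\{\langle x^*,x\rangle:N(x^*)\le1\}$. Then $\|x\|\le|x|$ and
$$\tfrac14|x|^2=\sup_{x^*}\big(2\langle x^*,x\rangle-N(x^*)^2\big).$$
Any two functionals can be written as $x^*+y^*$ and $x^*-y^*$. Therefore, by (8),
$$\begin{aligned}\tfrac14\big(|x+y|^2+|x-y|^2\big)&\le\sup_{x^*,y^*}\Big(4\langle x^*,x\rangle+4\langle y^*,y\rangle-2N(x^*)^2-\frac h{41}\|y^*\|^2\Big)\\&=\tfrac12|x|^2+\frac{164}h\|y\|^2.\end{aligned}$$
This is (5) with $L=328/h$. □

We can now measure the failure of (3). We use the convention $1/\infty=0$.

**Theorem 2.1** *Let $f$ be relaxed $\mu$ quasiconvex, and let $U$ be open with $x_0\in U\subseteq\overline B(x_0,R)$. Then*
$$f(x_0)\le\sup_{\operatorname{bd}U}f+656\,\frac{\mu R^2}{\kappa(X)}. \tag{10}$$
*Conversely, for every real $L>\kappa(X)$ there is a continuous relaxed $\mu$ quasiconvex function $f$ with*
$$f(0)\ge\sup_{\|x\|=R}f(x)+\frac{\mu R^2}{2L}.$$

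*Proof* Let $m=\sup_{\operatorname{bd}U}f$. Since $\operatorname{bd}U\neq\emptyset$, we have $m>-\infty$, and we may assume that $m<f(x_0)$. Take $0<h<f(x_0)-m$. By Lemmas 2.1 and 2.3, the sets $U_t=W_t-x_0$ satisfy the assumptions of Proposition 2.1 with $\nu=2\mu$. Hence $\kappa(X)\le656\,\mu R^2/h$ for every such $h$, which gives (10).

For the converse, take a norm satisfying (5) and apply Lemma 2.2 to $f(x)=-\mu|x|^2/(2L)$. □

This yields the answer to our question.

**Theorem 2.2** *The following assertions are equivalent:*

(i) *$X$ is 2-smoothable;*

(ii) *every bounded uniformly continuous function on $X$ is a uniform limit of relaxed quasiconvex functions;*

(iii) *some relaxed quasiconvex function on $X$ violates the maximum principle (3).*

*Proof* Assume (i), and take a norm satisfying (5). For a bounded uniformly continuous $g$, consider the usual sup-convolutions
$$f_k(x)=\sup_{z}\big(g(z)-k|x-z|^2\big)=\sup_v\big(g(x-v)-k|v|^2\big).$$
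The second formula shows that $f_k$ is uniformly continuous. It also shows that $f_k\to g$ uniformly, since only vectors with $k|v|^2\le2\sup|g|$ matter. The first formula and (5) give
$$f_k(x+y)+f_k(x-y)\ge2f_k(x)-2kL\|y\|^2.$$
By Lemma 2.2, (ii) holds.

If (ii) holds, approximate $\max\{0,1-\|x\|\}$ within $1/3$ and take $U=B(0,1)$ to obtain (iii). Finally, (iii) implies (i) by (10). □

By Lemma 2.2, functions with Lipschitz derivative are relaxed quasiconvex. So the implication (iii)⇒(i) contains the theorem of [2] quoted in the Introduction. Its proof uses only (6). It therefore applies, without any semicontinuity, to functions on $X$ that satisfy the weak quasiconvexity inequality of [5].

For $X=\ell_p^n$ with $1\le p\le2$, one has $\kappa(X)=n^{2/p-1}$. Indeed, the norm $n^{1/p-1/2}\|\cdot\|_2$ satisfies (5) with this constant. Conversely, iterating (5) and averaging over signs gives $n^{2/p}\le\mathbb E|\sum_i\varepsilon_ie_i|^2\le Ln$. In particular, the largest excess at the center of a ball of $\ell_1^n$ is of exact order $\mu R^2/n$, and $\ell_p$ is not 2-smoothable for $p<2$.

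In many spaces $\mu$ may even depend on the point. Call an l.s.c. function *locally relaxed quasiconvex* if every point has an open convex neighborhood on which the function is relaxed $\mu$ quasiconvex for some $\mu$. A Banach space has the *point of continuity property* if every nonempty closed bounded subset has a point at which the identity map of that subset is weak-to-norm continuous. Spaces with the Radon–Nikodým property, such as $\ell_p$ for $1\le p<\infty$, have this property: one takes a strongly exposed point of the closed convex hull [13, Chap. 5].

**Theorem 2.3** *Assume that $X$ has a closed subspace $Z$ that has the point of continuity property and is not 2-smoothable. Then every locally relaxed quasiconvex function on $X$ satisfies (3).*

*Proof* Suppose that $U$ is bounded and open, $x_0\in U$, and $f(x_0)>m:=\sup_{\operatorname{bd}U}f$. Set
$$W=\{x\in U\cap(x_0+Z):f(x)>m\},$$
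and let $p$ be a point of continuity of the closure of $W$. Choose $\rho,\mu>0$ such that $f$ is relaxed $\mu$ quasiconvex on $V=B(p,2\rho)$. There are $x_1^*,\dots,x_k^*\in X^*$ and $\varepsilon>0$ such that every $x\in W$ with $\max_i|\langle x_i^*,x-p\rangle|<\varepsilon$ lies in $B(p,\rho)$. Choose $x_1\in W$ satisfying this inequality, and put $Y=Z\cap\bigcap_i\ker x_i^*$. Then
$$W\cap(x_1+Y)\subseteq B(p,\rho).$$

Take $0<h<\min\{f(x_1)-m,\,2\mu\rho^2\}$. With $W_t$ as in Lemma 2.3, the sets $U_t=(W_t-x_1)\cap Y$, $0<t<h$, contain $0$ and lie in $\overline B(0,2\rho)$. If $y\in U_t$, $d\in Y$ and $2\mu\|d\|^2<t$, then $\|d\|<\rho$, so $x_1+y\pm d\in V$. By Lemmas 2.1 and 2.3, (7) holds in $Y$ with $\nu=2\mu$.

By Proposition 2.1, $Y$ is 2-smoothable. Since $Y$ has finite codimension in $Z$, so is $Z$. This is a contradiction. □

Theorem 2.3 applies to every space containing some $\ell_p$ with $1\le p<2$, for instance $L^1[0,1]$ and $C[0,1]$. The point of continuity assumption cannot simply be dropped. The space $c_0$ is not 2-smoothable, but it has a $C^\infty$ bump function [3, Chap. V], and such a function is locally relaxed quasiconvex. For the smaller class of functions with locally Lipschitz derivative, it is enough that $Z$ contain no copy of $c_0$ [2].

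Proposition 2.1 also strengthens the quadratic case of Pisier's renorming theorem [4]: it suffices to control a single path of each dyadic martingale.

**Corollary 2.1** *Assume that there is $C>0$ such that, for all $n$ and all maps $d_k:\{-1,1\}^{k-1}\to X$, $k=1,\dots,n$,*
$$\min_{\varepsilon\in\{-1,1\}^n}\Big\|\sum_{k=1}^n\varepsilon_kd_k(\varepsilon_1,\dots,\varepsilon_{k-1})\Big\|^2\le C\max_{\varepsilon\in\{-1,1\}^n}\sum_{k=1}^n\|d_k(\varepsilon_1,\dots,\varepsilon_{k-1})\|^2.$$
*Then $\kappa(X)\le328\,C$.*

*Proof* Let $f(x)$ be the infimum of $\max_\varepsilon\sum_k\|d_k\|^2$ over all finite families $(d_k)$ such that $\|x+\sum_k\varepsilon_kd_k\|>1$ for every $\varepsilon$. Then $f$ is finite, $f=0$ outside $\overline B(0,1)$, and $f(0)\ge1/C$. Starting with $d_1=d$, and continuing with families for $x\pm d$ padded with zeros, we get
$$f(x)\le\|d\|^2+\max\{f(x+d),f(x-d)\}.$$
Apply Proposition 2.1 to $U_t=\{f>t\}$ with $h=1/C$ and $\nu=R=1$. □

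The analogous statement for constant vectors $d_k$ is false: Talagrand [14] showed that infratype 2 does not imply type 2.

## 3 Inward Relaxed Quasimonotone Operators

We now turn to operators, for which no level sets are available. Let $0<r<R$ and $\Sigma=\{x:r\le\|x\|\le R\}$. We call $T:\Sigma\to2^{X^*}\setminus\{\emptyset\}$ *bounded and inward* if there are $M,\delta>0$ such that
$$\|x^*\|\le M,\qquad\langle x^*,x\rangle\le-\delta,\qquad\forall x\in\Sigma,\ \forall x^*\in T(x). \tag{11}$$
No quasimonotone operator satisfies (11), as one sees by comparing $x$ and $-x$. If a relaxed quasimonotone operator does, averaging along rays turns the implication (1) into an additive inequality.

**Proposition 3.1** *Let $T$ be a bounded and inward relaxed $\mu$ quasimonotone operator on $\Sigma$. Then there are a map $A:X\to X^*$ and constants $\Lambda,L>0$ such that, for all $x,y\in X$,*
$$\langle Ax,x\rangle=\|x\|^2,\qquad\|Ax\|\le\Lambda\|x\|,\qquad\langle Ax-Ay,x-y\rangle\le L\|x-y\|^2. \tag{12}$$

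*Proof* Choose $\tau(x)\in T(x)$ for each $x\in\Sigma$. For a unit vector $u$ and $s\in[r,R]$, put
$$b(s,u)=\frac{\tau(su)}{\langle\tau(su),u\rangle}.$$
The denominator is at most $-\delta/R$. Thus $\langle b(s,u),u\rangle=1$ and $\|b(s,u)\|\le\Lambda:=MR/\delta$. In particular, $\Lambda\ge1$.

Fix distinct unit vectors $u,v$, and set
$$\eta=R\Lambda\|u-v\|,\qquad c=\Big(\frac1R+\frac{4\mu R}\delta\Big)\eta^2,$$
$$P(s)=s\langle b(s,u),u-v\rangle,\qquad Q(s)=s\langle b(s,v),v-u\rangle.$$
Then $|P|,|Q|\le\eta$. We claim that no $s,s'\in[r,R]$ satisfy both
$$s'<s+P(s)-c\qquad\text{and}\qquad s<s'+Q(s')-c. \tag{13}$$
Indeed, (13) gives $|s-s'|\le\eta$, and hence $\|su-s'v\|\le2\eta$. Moreover,
$$\langle b(s,u),su-s'v\rangle=s-s'+P(s)+(s'-s)\langle b(s,u),u-v\rangle>c-\frac{\eta^2}R=\frac{4\mu R\eta^2}{\delta}.$$
It follows that $\langle\tau(su),s'v-su\rangle>4\mu\eta^2$. In the same way,
$$\langle\tau(s'v),su-s'v\rangle>4\mu\eta^2\ge\mu\|su-s'v\|^2.$$
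These two inequalities contradict (1), and the claim is proved.

Since $\tau$ need not be measurable, we average over a grid. Let $\ell=R-r$ and $s_k=r+(k-\frac12)\ell/n$ for $k=1,\dots,n$. For any real $z$, the number of grid points smaller than $z$ is at least $\frac n\ell(\min\{z,R\}-r)-1$.

Take $z=s_k+P(s_k)-c$. Then $\min\{z,R\}=z$ unless $s_k>R-\eta$. This exception occurs for at most $n\eta/\ell+1$ indices, and for those indices $\min\{z,R\}\ge z-\eta$. Since $\sum_k(s_k-r)=n\ell/2$, the number of grid pairs $(s,s')$ satisfying the first inequality in (13) is at least
$$\frac{n^2}2+\frac n\ell\Big(\sum_{k=1}^nP(s_k)-nc-\eta\Big(\frac{n\eta}\ell+1\Big)\Big)-n.$$
The same bound, with $Q$ in place of $P$, holds for the second inequality. By the claim, the two counts add up to at most $n^2$. Therefore
$$\frac1n\sum_{k=1}^n\big(P(s_k)+Q(s_k)\big)\le2c+\frac{2\eta^2}\ell+\frac{2(\eta+\ell)}n. \tag{14}$$

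On the unit sphere define
$$G_n(u)=\frac2{(r+R)n}\sum_{k=1}^ns_k\,b(s_k,u).$$
Then $\langle G_n(u),u\rangle=1$ and $\|G_n(u)\|\le\Lambda$. By the theorems of Alaoglu and Tychonoff, $(G_n)$ has a cluster point $G$ for pointwise weak$^*$ convergence, and $G$ has the same two properties. The left-hand side of (14) equals $\frac{r+R}2\langle G_n(u)-G_n(v),u-v\rangle$. Hence
$$\langle G(u)-G(v),u-v\rangle\le L_0\|u-v\|^2,\qquad L_0=\frac{4R^2\Lambda^2}{r+R}\Big(\frac1R+\frac{4\mu R}\delta+\frac1\ell\Big).$$

Set $A(su)=sG(u)$ for $s\ge0$ and $\|u\|=1$. The first two conditions in (12) are clear. For $x=su$ and $y=s'v$, we have
$$\langle Ax-Ay,x-y\rangle=(s-s')^2+ss'\langle G(u)-G(v),u-v\rangle.$$
Here $|s-s'|\le\|x-y\|$, and both $s\|u-v\|$ and $s'\|u-v\|$ are at most $2\|x-y\|$. So the third condition holds with $L=1+4L_0$. □

Recall that $X$ has *type 2* if there is $C$ such that $\mathbb E\|\sum_i\varepsilon_ix_i\|^2\le C\sum_i\|x_i\|^2$ for all finite families $(x_i)$, where the $\varepsilon_i$ are independent uniform signs.

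**Theorem 3.1** *Consider the following assertions:*

(i) *$X$ is 2-smoothable;*

(ii) *some shell $\Sigma$ carries a bounded and inward relaxed quasimonotone operator;*

(iii) *some map $A:X\to X^*$ satisfies (12);*

(iv) *$X$ has type 2.*

*Then* (i)⇒(ii)⇔(iii)⇒(iv). *If $X$ is a Banach lattice or a UMD space, all four are equivalent.*

*Proof* Assume (i), take a norm satisfying (5), and let $J$ be the convex subdifferential of $\frac12|\cdot|^2$. It is bounded on bounded sets, and $\langle x^*,x\rangle=|x|^2\ge\|x\|^2$ for $x^*\in J(x)$. The function $g(t)=\frac12|x+t(y-x)|^2$ is convex, and $g(t)-\frac L2\|y-x\|^2t^2$ is concave. Hence $g$ is differentiable and
$$\langle y^*-x^*,y-x\rangle=g'(1)-g'(0)\le L\|y-x\|^2,\qquad x^*\in J(x),\ y^*\in J(y).$$
So $T=-J$ satisfies (1) with $\mu=L$, and it satisfies (11) on every shell. This proves (ii).

Likewise, (iii) implies (ii), with $T=-A$. The implication (ii)⇒(iii) is Proposition 3.1.

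Assume (iii). Let $\xi=\sum_i\varepsilon_ix_i$, and let $\xi^{(i)}=\xi-2\varepsilon_ix_i$ be the sum with the $i$th sign reversed. By symmetry,
$$\mathbb E\|\xi\|^2=\sum_i\mathbb E\langle A\xi,\varepsilon_ix_i\rangle=\frac14\sum_i\mathbb E\langle A\xi-A\xi^{(i)},\xi-\xi^{(i)}\rangle\le L\sum_i\|x_i\|^2,$$
which is (iv).

Finally, type 2 implies 2-smoothability for Banach lattices [15, Sect. 1.f]. For UMD spaces, type 2 implies martingale type 2 [16, Sect. 4.3], and hence 2-smoothability [4]. □

Thus, in a space without type 2, every bounded relaxed quasimonotone operator on a shell satisfies
$$\sup\{\langle x^*,x\rangle:x\in\Sigma,\ x^*\in T(x)\}\ge0, \tag{15}$$
whatever the value of $\mu$ and with no continuity assumption. We do not decide here whether, in a general Banach space, (ii) is equivalent to (i) or to (iv), nor whether boundedness can be dropped.

The following example shows that (3) and (15) must be stated with suprema.

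*Example 3.1* Let $X=\ell_p$ with $1\le p<2$. This space has no type 2 and is not 2-smoothable. Set $f(x)=-\frac12\|x\|_2^2$ and $T(x)=\{-x\}$, where $x$ is viewed as an element of $X^*$. Since $\|\cdot\|_2\le\|\cdot\|_p$, the function $f$ is relaxed $1$ quasiconvex by Lemma 2.2, and $T$ is relaxed $1$ quasimonotone.

The function $f$ has a strict global maximum at $0$, and $\langle -x,x\rangle<0$ for all $x\ne0$. Nevertheless, the unit vectors $u_n=n^{-1/p}(e_1+\dots+e_n)$ satisfy $\|u_n\|_2\to0$. So the supremum of $f$ on each sphere centered at $0$ and the supremum in (15) are both equal to $0$, and neither is attained.
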